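\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}

\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\is}{{i^\star}}

\begin{document}

\title{\Large\bf A short validation of the case-weight adjusted solution path for penalized quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leave-one-out fits for ridge-penalized quantile regression can be computed by lowering the weight of one case from one to zero. Tu, Zhu, Lee, Gu and Yu gave an algorithm for this path and validated it by lengthy calculations with inverse Gram matrices. In this paper, we replace those calculations by one inner-product identity. The identity shows that the weighted case never returns to the elbow set, and it justifies all three updating rules at once. The original proof tacitly excludes ties and empty elbow sets, and small examples show that its general position condition excludes neither. We prove the theorem for the unchanged algorithm whenever these events do not occur. With two standard rules added to handle them, the same identity proves the theorem, together with finite termination, under general position alone.
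\end{abstract}

\section{Introduction}\label{sec:intro}

The penalty parameter of a regularized regression is commonly chosen by cross validation. Under squared error loss with a ridge penalty, the leave-one-out fits follow from the full-data fit in closed form. No such formula is available for quantile regression \citep{KB}, whose check loss
\[
\rho_\tau(r)=\max\{\tau r,(\tau-1)r\},\qquad 0<\tau<1,
\]
has a kink at zero. Given data $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, a penalty $\lambda>0$ and a case $\is$, \citet{Tu} therefore consider
\begin{equation}\label{eq:problem}
\min_{\beta_0\in\mathbb R,\ \beta\in\mathbb R^p}\
\sum_{i=1}^n w_i\,\rho_\tau(y_i-\beta_0-x_i^\top\beta)+\frac\lambda2\|\beta\|^2,
\qquad w_\is=\omega,\quad w_i=1\ \ (i\ne\is).
\end{equation}
Their Algorithm 1 follows a piecewise linear path from $\omega=1$ to $\omega=0$. Their Theorem 1 asserts that this path solves \eqref{eq:problem} for every $\omega\in[0,1]$ when the data are in general position.

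Paths of this kind have a long history. \citet{CP} remove a case gradually to compute leave-one-out errors for the support vector machine, and \citet{Kara} vary all the case weights. Both methods are instances of parametric quadratic programming \citep{Best}. The main point in validating such a method is that a case which changes sets at a breakpoint then moves in a feasible direction. \citet{Tu} prove this by solving explicitly for the change in the slopes, and they treat case $\is$ by a second calculation of the same type. For a lasso path, \citet[Theorem 3.2]{Lei} proves the corresponding sign property by blockwise inversion. \citet[Lemmas 3.2 and 3.3]{BT}, following \citet{Best}, work from the positivity of a quadratic form in a strongly monotone problem. These arguments assume that one event occurs at a time, and lasso homotopies are known to fail without that assumption \citep{Bring}. For the critical line algorithm, \citet[Proposition 1]{Schm} resolves ties by a reduction to the least-index theorem of \citet{Murty}. That result needs a positive definite Hessian and independent active constraints, and the dual of \eqref{eq:problem} can lack both.

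In this paper, we work with the linear equations that the slopes satisfy, and use their closed forms only to check those equations. Taking the inner product of a dual slope with a residual slope gives identity \eqref{eq:key} below. In each of the two places where \citet{Tu} need a calculation, this inner product has a single nonzero term, whose sign can be read off. Pairing complementary vectors in this way is a classical device for semidefinite complementarity problems \citep{CPS}. Our contribution is the resulting proof, which cites nothing beyond the basic rules for subgradients.

The statement itself needs some care. Read literally, it is false: for data in general position, a tie can make the algorithm return a wrong path, and an empty elbow set leaves its formulas undefined. Part I of our Theorem \ref{thm:main} proves the statement for the unchanged algorithm on every run free of these events, which is the setting of the original proof. Part II proves it for all data in general position, once the algorithm is told what to do at such events. For this we use the least-index rule and the intercept shift of \citet[Section 3.3]{Kara}. The termination argument adapts the largest-index argument of \citet{Bland} and \citet{KT}.

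Section \ref{sec:path} describes the algorithm and states the results. Section \ref{sec:examples} gives the two examples, and Section \ref{sec:discussion} contains closing remarks. All proofs are in the Appendix.

\section{The Case-weight Adjusted Path and Its Validity}\label{sec:path}

Let $X$ and $\tilde X$ have rows $x_i^\top$ and $\tilde x_i^\top=(1,x_i^\top)$, and let $r=y-\beta_0\one-X\beta$ be the residual vector. A set used as a subscript selects entries or rows. The data satisfy the \emph{general position condition} if any $\min(p+2,n)$ of the vectors $(\tilde x_i,y_i)$ are linearly independent.

\subsection{Optimality Conditions}

A \emph{state} is a tuple $(\omega,\beta_0,\beta,\theta)$ with $\theta\in\mathbb R^n$. Partition the cases into a left set $\cL$, an elbow set $\cE$ and a right set $\cR$. We call a state with $\omega\ge0$ \emph{optimal} for this partition if
\begin{gather}
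X^\top\theta=\lambda\beta,\qquad \one^\top\theta=0,\label{eq:k1}\\
\theta_i=w_i(\tau-1)\ \text{ on }\cL,\qquad r_i=0\ \text{ on }\cE,\qquad \theta_i=w_i\tau\ \text{ on }\cR,\label{eq:k2}\\
r_i\le0\ \text{ on }\cL,\qquad w_i(\tau-1)\le\theta_i\le w_i\tau\ \text{ on }\cE,\qquad r_i\ge0\ \text{ on }\cR.\label{eq:k3}
\end{gather}

\begin{lemma}\label{lem:kkt}\leavevmode
\begin{itemize}
\item[I.] Every optimal state solves \eqref{eq:problem}. Conversely, every solution extends to a state that is optimal for the partition given by the signs of its residuals.
\item[II.] Under the general position condition, if $\cE\neq\emptyset$ and $r_\cE=0$ for some $(\beta_0,\beta)$, then $K=\tilde X_\cE\tilde X_\cE^\top$ is positive definite.
\end{itemize}
\end{lemma}

\subsection{The Solution Path Algorithm}

When $\is\notin\cE$, condition \eqref{eq:k3} says that the following \emph{slacks} are nonnegative:
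\[
-r_i\ \ (i\in\cL),\qquad \tau-\theta_i\ \text{ and }\ \theta_i-\tau+1\ \ (i\in\cE),\qquad r_i\ \ (i\in\cR).
\]
In these terms, the algorithm of \citet{Tu} reads as follows.

\medskip\noindent\textbf{Algorithm 1.}
Set $\omega=1$, take a full-data solution, and partition the cases by the signs of its residuals. Define $\theta_\cL$ and $\theta_\cR$ by \eqref{eq:k2}, and put
\begin{equation}\label{eq:init}
\theta_\cE=K^{-1}\big[\lambda y_\cE-\lambda\beta_0\one-\tilde X_\cE(\tilde X_\cL^\top\theta_\cL+\tilde X_\cR^\top\theta_\cR)\big].
\end{equation}
If $\is\in\cE$, hold $(\beta_0,\beta,\theta)$ fixed and lower $\omega$ to $\theta_\is/\{\tau-\mathbb I(\theta_\is<0)\}$. Then move $\is$ to $\cR$ if $\theta_\is>0$, or to $\cL$ if $\theta_\is<0$. While $\omega>0$, repeat the following \emph{step}.
\begin{itemize}
\item[(i)] Put $g=\tau-\mathbb I(\is\in\cL)$. Define the slopes $b_0\in\mathbb R$ and $b,h\in\mathbb R^n$ by $b_j=g\,\mathbb I(j=\is)$ for $j\notin\cE$ and
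\begin{equation}\label{eq:slopes}
\begin{gathered}
b_0=g\,\frac{1-\one^\top K^{-1}\tilde X_\cE\tilde x_\is}{\one^\top K^{-1}\one},\qquad
b_\cE=-K^{-1}\big(b_0\one+g\tilde X_\cE\tilde x_\is\big),\\
h=-b_0\one-\tilde X\tilde X^\top b.
\end{gathered}
\end{equation}
\item[(ii)] As $t$ increases from $0$, follow the line
\begin{equation}\label{eq:line}
(\omega,\ \lambda\beta_0,\ \lambda\beta,\ \theta,\ \lambda r)-t\,(1,\ b_0,\ X^\top b,\ b,\ h).
\end{equation}
Stop at the first $t>0$ at which the weight or a nonconstant slack vanishes.
\item[(iii)] If $\omega$ is still positive, move the case $i$ whose slack ended the step: (a) from $\cE$ to $\cR$ if $\theta_i=\tau$; (b) from $\cE$ to $\cL$ if $\theta_i=\tau-1$; (c) into $\cE$ if $i\in\cL\cup\cR$.
\end{itemize}
Below, ``increasing'' and ``decreasing'' always refer to $t$.

\subsection{Slopes at a Breakpoint}

The next lemma is all that we need from the formulas \eqref{eq:slopes}.

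\begin{lemma}\label{lem:system}
Suppose that $\cE\ne\emptyset$, $\is\notin\cE$ and $K$ is positive definite. For any real $g$, the slopes in (i) are the unique solution of
\begin{gather}
h=-b_0\one-XX^\top b,\qquad \one^\top b=0,\label{eq:s1}\\
h_j=0\ \ (j\in\cE),\qquad b_j=g\,\mathbb I(j=\is)\ \ (j\notin\cE).\label{eq:s2}
\end{gather}
If a step starts from a state satisfying \eqref{eq:k1} and \eqref{eq:k2}, then the line \eqref{eq:line}, $t\in\mathbb R$, consists exactly of the states satisfying these equalities.
\end{lemma}

The equations \eqref{eq:s1} are homogeneous and do not involve the partition. Any two solutions $(b_0,b,h)$ and $(b_0',b',h')$ of \eqref{eq:s1} satisfy
\begin{equation}\label{eq:key}
b^\top h'=-b_0'\,\one^\top b-b^\top XX^\top b'=-(X^\top b)^\top(X^\top b').
\end{equation}
Applying this identity to one triple of slopes, and then to the difference of two triples, gives the following result.

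\begin{pro}\label{pro:sign}
For elbow sets as in Lemma \ref{lem:system}, the slopes have these properties.
\begin{itemize}
\item[I.] We have $g\,h_\is=-\|X^\top b\|^2$. Hence the slack of $\is$ is nondecreasing.
\item[II.] Let $i\notin\cE\cup\{\is\}$. If $(b,h)$ belongs to the elbow set $\cE\cup\{i\}$ and $(b',h')$ to $\cE$, with the same $g$, then $\operatorname{sign}b_i=\operatorname{sign}h_i'$.
\end{itemize}
\end{pro}

\subsection{Validity of the Path}

The \emph{breakpoints} are $\omega=1$ and the positive weights at which a case is moved. We call a breakpoint \emph{degenerate} in any of the following situations:
\begin{itemize}
\item[(D1)] $\omega=1$, and some elbow case $i\ne\is$ already has $\theta_i\in\{\tau-1,\tau\}$;
\item[(D2)] the slacks of two or more cases end a step simultaneously;
\item[(D3)] the elbow set for the next step is empty.
\end{itemize}
The proof of \citet{Tu} presupposes that none of these occurs. It takes the inequalities on the first segment to be automatic, follows a single case at each breakpoint, and divides by $\one^\top K^{-1}\one$. To cover degenerate breakpoints too, define the \emph{completed algorithm} by two rules.
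\begin{itemize}
\item[(C1)] If $\cE=\emptyset$, use $b_0=g$, $b=0$ and $h=-g\one$ in \eqref{eq:line}, keeping $\omega$ fixed. We call such a step a \emph{shift}.
\item[(C2)] End each step at the largest $t\ge0$ for which the weight and all slacks are nonnegative. A case is \emph{blocking} there if it has a slack that is zero and strictly decreasing. In (iii), move the blocking case of least index.
\end{itemize}

\begin{theorem}\label{thm:main}
Suppose that the data satisfy the general position condition.
\begin{itemize}
\item[I.] After finitely many steps, Algorithm 1 reaches $\omega=0$ or a first degenerate breakpoint, and its path solves \eqref{eq:problem} up to and including that point. In particular, if it meets no degenerate breakpoint, its path solves \eqref{eq:problem} for every $\omega\in[0,1]$.
\item[II.] The completed algorithm agrees with Algorithm 1 up to that point. It always reaches $\omega=0$ in finitely many steps, and its path solves \eqref{eq:problem} for every $\omega\in[0,1]$.
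\end{itemize}
\end{theorem}

During a shift, the path passes through an interval of intercepts at a single weight. Each of them gives a solution.

\section{Numerical Examples}\label{sec:examples}

Both examples have $p=1$ and $\lambda=1$, and both satisfy the general position condition. They show that the conclusion of Part II cannot hold for the unchanged algorithm.

\subsection{A Tie at the Full-Data Solution}

Take $\tau=1/2$, $x=(-1,0,1)$, $y=(-1,0,2)$ and $\is=3$. The full-data solution is $(\beta_0,\beta)=(0,1)$, with $\cE=\{1,2\}$ and $\theta=(-1/2,0,1/2)$, so (D1) holds. The slopes are $b_0=0$, $b=(1/2,-1,1/2)$ and $h=0$. The slack $\theta_1+1/2$ is zero and strictly decreasing, but Algorithm 1 looks only for zeros at $t>0$. It therefore keeps the fit $(0,1)$ until $\theta_2$ reaches $1/2$, at $\omega=1/2$. At that weight the objective equals $24/32$ at $(0,1)$ and $23/32$ at $(0,3/4)$, so the output is not optimal. The completed algorithm moves case 1 to $\cL$ at once and returns $(0,(1+\omega)/2)$.

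\subsection{An Empty Elbow Set}

Take $\tau=1/3$, $x=(0,0)$, $y=(0,1)$ and $\is=1$. Then $\beta=0$, and the objective has slope $(2\omega-1)/3$ in $\beta_0\in[0,1]$. The optimal intercept is $0$ for $\omega>1/2$ and $1$ for $0<\omega<1/2$, so no solution path is continuous in $\omega$. At $\omega=1/2$, Algorithm 1 removes the only elbow case and \eqref{eq:slopes} becomes undefined. The completed algorithm shifts the intercept from $0$ to $1$ and continues.

\section{Discussion}\label{sec:discussion}

We have validated the case-weight adjusted path by means of identity \eqref{eq:key}. The sign properties require no comparison of inverse matrices or projections, and rules (a)--(c) are handled by one argument. The proof of Part I does not depend on Part II, which is needed only for runs outside the scope of the original proof.

The theorem concerns exact arithmetic, and our only bound on the number of steps is the number of partitions. \citet{Tu} observe few breakpoints in their simulations. It would be useful to explain this under a statistical model for the data.

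\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:kkt}}

\textbf{I.} For finite convex functions, subdifferentials add, and the subdifferential of $z\mapsto f(Az+c)$ is $A^\top\partial f(Az+c)$ \citep[Theorems 23.8 and 23.9]{Rock}. So $(\beta_0,\beta)$ solves \eqref{eq:problem} if and only if \eqref{eq:k1} holds for some $\theta$ with $\theta_i\in w_i\,\partial\rho_\tau(r_i)$ for all $i$. The set $\partial\rho_\tau(r_i)$ is $\{\tau-1\}$, $[\tau-1,\tau]$ or $\{\tau\}$ according as $r_i$ is negative, zero or positive. Both claims follow.

\medskip\noindent
\textbf{II.} The vectors $(\tilde x_i,y_i)$, $i\in\cE$, are the images of the $\tilde x_i\in\mathbb R^{p+1}$ under one linear map. Any $p+2$ of them would be dependent, so general position gives $|\cE|\le p+1$. By general position again, they are independent, and hence so are the rows of $\tilde X_\cE$. \qed

\subsection{Proof of Lemma \ref{lem:system}}

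Since $\tilde X\tilde X^\top=\one\one^\top+XX^\top$, replacing $X$ by $\tilde X$ in \eqref{eq:s1} gives an equivalent system. With $b$ prescribed off $\cE$, the condition $h_\cE=0$ then reads $Kb_\cE=-b_0\one-g\tilde X_\cE\tilde x_\is$, which is the formula for $b_\cE$. After substituting it, the remaining condition $\one^\top b_\cE+g=0$ is the formula for $b_0$.

By \eqref{eq:s1} and \eqref{eq:s2}, moving along \eqref{eq:line} preserves \eqref{eq:k1}, \eqref{eq:k2} and the definition of $r$. If two states with the same $\omega$ satisfy \eqref{eq:k1} and \eqref{eq:k2}, the difference of their triples $(\lambda\beta_0,\theta,\lambda r)$ solves \eqref{eq:s1} and \eqref{eq:s2} with $g=0$, so it is zero. \qed

\subsection{Proof of Proposition \ref{pro:sign}}

\textbf{I.} By \eqref{eq:s2}, only case $\is$ contributes to $b^\top h$. Thus \eqref{eq:key} gives $g\,h_\is=b^\top h=-\|X^\top b\|^2$. The slack of $\is$ is $g\,r_\is/|g|$, and its derivative is $-g\,h_\is/(\lambda|g|)\ge0$.

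\medskip\noindent
\textbf{II.} The vector $h-h'$ vanishes on $\cE$, the vector $b-b'$ vanishes off $\cE\cup\{i\}$, and $b_i'=h_i=0$. Applying \eqref{eq:key} to the difference of the two triples gives
\[
b_i\,h_i'=-(b-b')^\top(h-h')=\|X^\top(b-b')\|^2\ge0.
\]
If $b_i=0$ or $h_i'=0$, then one triple also solves the system of the other. By uniqueness the triples coincide, and both numbers are zero. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:kkt}, the full-data solution extends to an optimal state. Its $\theta$ is the one computed by the algorithm, because \eqref{eq:k1} and $r_\cE=0$ give $\tilde X_\cE\tilde X^\top\theta=\lambda(y_\cE-\beta_0\one)$, which is \eqref{eq:init}. If $\is\in\cE$, only the bounds on $\theta_\is$ involve $\omega$, and the algorithm lowers $\omega$ exactly until one of them is attained. So the path is optimal up to the first step, and that step starts with $\is\notin\cE$.

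Consider a step that starts from an optimal state with $\cE\neq\emptyset$ and $\is\notin\cE$. By Lemmas \ref{lem:kkt} and \ref{lem:system}, its slopes are defined, and the state stays optimal as long as the slacks stay nonnegative. By Proposition \ref{pro:sign}.I, case $\is$ is not moved, so $g$ does not change. A case $i$ that is moved has $r_i=0$ and $\theta_i\in\{\tau-1,\tau\}$, so the move preserves optimality. For such a case put $s_i=1$ if $\theta_i=\tau$, and $s_i=-1$ otherwise. In terms of the slopes in use, its vanishing slack has derivative
\begin{equation}\label{eq:rates}
s_ib_i\quad\text{if } i\in\cE,\qquad\qquad -s_ih_i/\lambda\quad\text{if } i\notin\cE.
\end{equation}

\medskip\noindent
\textbf{I.} We show by induction that, until a degenerate breakpoint is met, each step starts from an optimal state at which
\begin{equation}\label{eq:inv}
\text{every slack of a case other than $\is$ is positive or strictly increasing.}
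\end{equation}
At the first step these slacks are all positive, since (D1) does not hold. Given \eqref{eq:inv}, no slack becomes negative before the stopping point in (ii), so the whole step is optimal.

Suppose that the step ends at a nondegenerate breakpoint. By \eqref{eq:inv}, any slack of a case other than $\is$ that vanishes there is strictly decreasing, and so ends the step. There is therefore exactly one such slack, belonging to the moved case $i$. By \eqref{eq:rates} and Proposition \ref{pro:sign}.II, the vanishing slacks of $i$ before and after the move have derivatives of opposite signs. The first derivative is negative, so the second is positive. This restores \eqref{eq:inv} under each of the rules (a)--(c).

Finally, the slack that ends a step is negative at all smaller weights on the line of that partition. Later steps end at optimal states of smaller weight, so by Lemma \ref{lem:system} the partition is not used again. Hence there are finitely many steps, which proves Part I.

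\medskip\noindent
\textbf{II.} Under \eqref{eq:inv}, rule (C2) gives the same stopping point as (ii), and at a nondegenerate breakpoint it moves the same case. This proves the agreement of the two algorithms.

A shift preserves \eqref{eq:k1} and \eqref{eq:k2}, its slopes satisfy \eqref{eq:s1}, and it has $g\,h_\is=-g^2$. Thus
\begin{equation}\label{eq:star}
g\,h_\is\le-\|X^\top b\|^2
\end{equation}
in every step, and $\is$ is never moved. A shift also has finite length: since $\one^\top\theta=0$ and $\theta_\is=\omega g\ne0$, some case lies on the side opposite to $\is$, and its slack strictly decreases. So every step is defined, and by (C2) every state visited is optimal. It remains to prove termination.

Suppose that the run is infinite. A shift ends with a case entering $\cE$, so some partition with $\cE\ne\emptyset$ is used twice. By Lemma \ref{lem:system}, both steps end at the same state, namely the optimal state of least weight for that partition. The run is periodic from then on. As $\omega$ never increases, all steps of a period other than shifts have length zero. The shifts all move $\beta_0$ in the same direction, so they have length zero too. Hence the state is constant over the period. By \eqref{eq:rates}, a case $j$ that is moved at some time in the period is blocking in a given step exactly when $s_jb_j<0$ or $s_jh_j>0$.

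Let $k$ be the largest index moved in the period. Let $(b,h)$ be the slopes of a step that ends with $k$ leaving $\cE$, and $(b',h')$ those of a step that ends with $k$ entering $\cE$. The cases other than $\is$ are of three kinds.
\begin{itemize}
\item Case $k$ is blocking in both steps, so $b_kh_k'<0$. Also $b_k'h_k=0$.
\item A moved case $j<k$ is blocking in neither step, by (C2). So $b_jh_j'\le0$ and $b_j'h_j\le0$.
\item An unmoved case $j$ has $h_j=h_j'=0$ or $b_j=b_j'=0$, so both products vanish.
\end{itemize}
Put $d=X^\top b$ and $d'=X^\top b'$. The first of the two steps is not a shift, so $b_\is=g$. Summing over the cases and using \eqref{eq:key} and \eqref{eq:star}, we get
\[
-d^\top d'=b^\top h'<g\,h'_\is\le-\|d'\|^2 .
\]
This forces $d'\ne0$. So the second step is not a shift either, $b'_\is=g$, and in the same way
\[
-d^\top d'=b'^\top h\le g\,h_\is\le-\|d\|^2 .
\]
Adding the two inequalities gives $\|d-d'\|^2<0$, a contradiction. The completed algorithm therefore reaches $\omega=0$, and by Lemma \ref{lem:kkt} its path solves \eqref{eq:problem} for every $\omega\in[0,1]$. \qed

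\end{document}
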